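# Prediction with more latent variables than samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Dimension reduction for high-dimensional regression is usually justified by a model in which the number of latent variables is smaller than the sample size $n$. This paper determines what can be predicted when that assumption is dropped. The outcome depends on a few latent variables, whose loadings on the $p$ predictors are independent, bounded and of order $\sqrt v$. Any number of other latent variables may be present, with unknown and unstructured loadings.

Principal components regression, partial least squares and ridge regression fail in this model when $v$ is of smaller order than $1/n$. We show that the true limit is $v=1/\{n(n+\log p)\}$, up to logarithmic factors in $n$, for $(\log n)^3\le \log p\le e^{\sqrt n}$. Above the limit, one rule predicts as well as an oracle that observes the latent variables, whatever the other latent variables are. Below it, no rule improves on predicting zero in the worst case, and $(1+\delta)n$ other latent variables suffice to cause this.

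For every $\varepsilon>0$, the strength $v=n^{-2+\varepsilon}$ is already reached with polynomially many predictors. If the outcome depends on one latent variable, it is reached in polynomial time.

## 1 Introduction

Goeman and van Houwelingen (2006) study the prediction of an outcome $y$ from $p$ predictors when both depend linearly on $m$ latent variables. They let $p$ grow while the sample size $n$ stays fixed. They show that a corrected principal components regression then reproduces the least squares prediction of an oracle that observes the latent variables. The strength of a latent variable plays no part in this conclusion, because a large number of predictors compensates for small loadings.

Their argument requires $m<n$. They regard this as a technical condition and leave its removal to further research. The question is important for the data they have in mind. A study of twenty patients gives no reason to believe that fewer than twenty processes influence gene expression.

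In this paper we remove the condition. Let $v$ be the order of the variance that a relevant latent variable contributes to one predictor. We find that the boundary between oracle prediction and no prediction lies at

$$
v\approx\frac{1}{n(n+\log p)}. \tag{1}
$$

This has two consequences. First, far more is possible than the familiar methods achieve. They need correlations of order $n^{-1/2}$ between the outcome and single predictors, whereas correlations of order nearly $n^{-1}$ are enough. Second, the condition $m<n$ is critical. Once $m$ exceeds $n$ by a fixed fraction, a latent variable with $v\ll n^{-2}$ can stay hidden until $p$ is exponential in $1/(nv)$.

Section 2 reviews earlier work and Section 3 gives the model. Sections 4 to 6 construct prediction rules, and Section 7 gives the matching lower bound. The proofs are collected in Section 9.

## 2 Interference between latent variables

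When $m>n$, the training values of a relevant latent variable are a linear combination of those of the others. This interference does not average out over the predictors. Existing risk bounds for factor regression reflect this: they contain a term of order $m/n$ (Bing et al., 2021). Supervised principal components (Bair et al., 2006) and its versions for weak factors (Giglio et al., 2023; Hounyo and Li, 2026) first select predictors by their association with the outcome. In the range studied here, every such association is far below its sampling error.

We use instead the fact that the loadings are not normally distributed. That non-normality can identify a linear relation goes back to Geary (1942), who used cumulants, and to Reiersøl (1950). Rohe and Zeng (2023) connect it with simple structure in factor analysis. In signal processing, cumulants are known to act as additional sensors (Dogan and Mendel, 1995).

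The closest work is on overcomplete independent component analysis, which applies to the transposed data matrix. Goyal et al. (2014) and Anandkumar et al. (2014) recover more sources than there are sensors, and Anderson et al. (2014) give lower bounds in low dimension. In our terms, these papers require the loadings of *all* latent variables to be mutually independent, apart from Gaussian noise. The cumulant tensors then decompose into one rank-one term for each latent variable.

We make an assumption of this kind only for the few relevant latent variables, so no such decomposition is available. We know of no earlier rule that passes $v=1/n$ in this generality, and of no earlier lower bound at the level (1).

## 3 The joint model

We write

$$
y=\beta'f+\epsilon,\qquad x=A'f+e,
$$

where $f\sim N(0,I_s)$, $\epsilon\sim N(0,\sigma^2)$ and $e\sim N(0,\Psi)$ are independent. The vector $f$ contains only the latent variables that affect $y$, so $\beta$ has no zero entries. All other latent variables are part of $e$. The values of $s$, $\beta$ and $\sigma>0$ are fixed.

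For a $p$-vector, functions and products are taken entrywise, and $\operatorname{ave}$ is the average over the $p$ entries. Define the norm $\|e\|_\psi=\inf\{t>0:\operatorname{ave}\exp(e^2/t^2)\le2\}$. We make two assumptions.

1. $A=\sqrt v\,(\alpha_{lj})$. The $\alpha_{lj}$ are independent draws from a fixed nondegenerate distribution $G$ on $[-1,1]$, independent of everything else.
2. $E\|e\|_\psi^2\le6$.

Assumption 1 covers random signs. It also covers loadings that vanish outside a random tenth of the predictors.

Assumption 2 only limits the size of the entries of $e$. By Jensen's inequality, for every $\tau>0$,

$$
\|e\|_\psi^2\le\tau\{1+\log_2\operatorname{ave}\exp(e^2/\tau)\}. \tag{2}
$$

Taking $\tau=4$ shows that the assumption holds for **every covariance matrix with diagonal entries at most one**. The rank and the eigenvectors of $\Psi$ are unrestricted, and its eigenvalues may be of order $p$.

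A rule is trained on $n$ independent subjects. We study

$$
R^*=\inf_{\text{rules}}\ \sup_{\Psi}\ E(\hat y_{\rm new}-\beta'f_{\rm new})^2,
$$

where the expectation includes $A$. The oracle has risk $0$, and predicting zero has risk $|\beta|^2$. Our rules use $G$, $v$ and $s$, but not $\beta$, $\sigma$, $A$ or $\Psi$.

All limits are for $n\to\infty$, with $p\ge n$ and $0<v\le1$ depending on $n$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector or the size of a set. Constants $c,C$ may change from line to line and do not depend on $n,p,v$ or $\Psi$.

To see where the familiar methods stop, let $n\ll1/v\ll p$. Let $e$ consist of $\lfloor1/v\rfloor$ further latent variables with random loadings $\pm\sqrt v$. Write $X=F_*A_*$ for the data matrix. Then $A_*A_*'=pv\{\Sigma+o_P(1)\}$ in operator norm, where $\Sigma$ consists of a fixed positive definite $s\times s$ block and an identity block.

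Principal components regression, partial least squares and ridge regression all have coefficients of the form $X'w$. Their coefficients on the latent variables are therefore proportional to $\{\Sigma+o_P(1)\}F_*'w$. This vector has norm of order $v^{-1/2}|w|$, while its first $s$ entries are $o_P(v^{-1/2})|w|$. Whatever the choice of $w$, the prediction is asymptotically uncorrelated with $y_{\rm new}$.

## 4 Easy prediction

We first suppose that one relevant latent variable is observed for $k$ of the training subjects. Call its values $\phi=(\phi_1,\dots,\phi_k)'$ and the predictor vectors $x_1,\dots,x_k$. The new subject has index $0$, and we want to find $\phi_0$.

For a list $B$ of subjects, with repetitions allowed, let $\operatorname{cum}(x_B)$ be the joint cumulant of $(x_{ij})_{i\in B}$ when $j$ is uniform on $\{1,\dots,p\}$. These are cumulants across predictors. Let $M$ be the moment generating function of $G$, and let $\kappa_1,\kappa_2,\dots$ be its cumulants.

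Fix any $c_0>0$, and call an order $r$ *usable* if $|\kappa_{r+1}|\ge c_0$. Usable orders occur with bounded gaps (Lemma 1). For a usable $r$ put

$$
N=\binom kr,\qquad \mu=\kappa_{r+1}v^{(r+1)/2}.
$$

Define two $N$-vectors, indexed by the $r$-subsets $I$ of $\{1,\dots,k\}$:

$$
c_I(x)=\operatorname{cum}(x_I,x),\qquad \phi^{[r]}_I=\prod_{i\in I}\phi_i .
$$

Cumulants of independent terms add. For large $p$, therefore,

$$
c(x_0)\approx c^0+\mu\,\phi_0\,\phi^{[r]},
$$

where $c^0$ comes from the errors alone. Each set of $r$ subjects acts as one new subject, with latent value $\phi^{[r]}_I$.

The interference $c^0$ may have norm of order $\sqrt N$. We can, however, find a matrix $Q$ that shrinks it to bounded norm while leaving $\phi^{[r]\prime}Q^{-1}\phi^{[r]}$ of order $N$. For fixed $r$, the signal then dominates as soon as $|\mu| N$ is large. This matrix must describe the errors alone, so we subtract the contribution of the latent variable.

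For a guess $g$ of $\phi$, and subsets $I,I'$ of $\{1,\dots,k\}$, define

$$
\Gamma_g(I,I')=\sum_\pi\prod_{B\in\pi}\Big\{\operatorname{cum}(x_B)-\kappa_{|B|}v^{|B|/2}\prod_{i\in B}g_i\Big\}. \tag{3}
$$

The sum is over partitions of the disjoint union of $I$ and $I'$ in which every block meets both sets, and $\Gamma_g(\emptyset,\emptyset)=1$. For $|I|=|I'|=r$, put

$$
Q_g(I,I')=\sum_{J\subseteq I\cap I'}\Gamma_g(I\setminus J,I'\setminus J). \tag{4}
$$

Our score is the linear function

$$
S_g(x)=\frac{g^{[r]\prime}Q_g^{-1}c(x)}{\mu\,g^{[r]\prime}Q_g^{-1}g^{[r]}} .
$$

Here and below, an undefined score is set to zero. We say that a score $S$ *recovers* the latent variable if, uniformly in $\Psi$,

$$
E\min\{1,(S(x_0)-\phi_0)^2\}=O\big((\log n)^{-1/2}\big).
$$

**Theorem 1** *There is a constant $C_1$ with the following property. Let $r\le\log n$ be usable, let $n/(\log n)^4\le k\le n$, and suppose that*

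$$
v\ge(\log n)^{C_1}n^{-2r/(r+1)},\qquad p\ge n^{C_1r}. \tag{5}
$$

*Then $S_g$ recovers the latent variable for any guess with $\max_i|g_i-\phi_i|\le n^{-C_1r}$.*

For $r=1$ the score is a form of ridge regression, and (5) gives the familiar level $1/n$. For $r=3$ it gives $n^{-3/2}$. The exponent tends to $2$ as $r$ grows.

## 5 Prediction

In practice $\phi$ is not observed. We therefore make a list of scores from the first half of the sample, and let the outcomes in the second half choose among them.

Form all combinations $\sum_{l=1}^s\theta_lS_l$ of scores on the list, with $\theta_l\in n^{-1}\mathbb Z\cap[-n,n]$. Truncate each combination at $\pm(\log n)^{1/8}$. Use the one with the smallest squared error on the second half. We call this *selection* from the list.

For the first list take $k=\lfloor n/(\log n)^3\rfloor$, and include $S_g$ for every $g\in n^{-C_1r}\mathbb Z^k\cap[-n,n]^k$.

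**Theorem 2** *If $r\le \log n$ is usable and (5) holds, the risk of selection from this list tends to zero, uniformly in $\Psi$.*

This list is very long. When $s=1$, the outcome itself is a good enough guess. Split the first half into $\lceil\log n\rceil$ groups of equal size, discarding any remainder. For a number $a$, calculate $S_g$ in each group with $g_i=ay_i$, and average over the groups. The second list consists of these averages for $a\in n^{-C_2}\mathbb Z\cap[-n,n]$.

**Theorem 3** *Let $s=1$ and $0<\varepsilon<1$, and fix a usable $r>2/\varepsilon$. There is a constant $C_2$ such that, if $v=n^{-2+\varepsilon}$ and $p\ge n^{C_2}$, the risk of selection from the second list tends to zero, uniformly in $\Psi$. The rule takes $n^{O(1)}p$ arithmetic operations.*

A larger $v$ is reduced to this case by scaling down the predictors.

Theorem 3 is not a consequence of Theorem 1, because the guess $ay$ has an error of constant size in every entry. The resulting bias could be much larger than the signal. The form of (3) and (4) makes its leading term linear in the error of the guess, so that averaging removes it.

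## 6 Reverse asymptotics

When $p$ is exponentially large, a different score reaches further. It uses a complex zero $t_0$ of $M$, which exists by Lemma 1. Let $d$ be its multiplicity. Zeros of analytic transforms have also been used for identification in deconvolution (Gassiat et al., 2022).

From the first half of the sample calculate $z=X'y/|y|$, the vector on which supervised methods screen the predictors. Write $z=\xi+T\alpha$, where $\alpha$ contains the standardized loadings of one relevant latent variable. For $\lambda=t_0/T$, the weights $e^{\lambda z_j}$ have mean zero given everything except $\alpha$. They therefore cancel all other latent variables at once.

This unknown $\lambda$ is close to a zero of the observable function $\operatorname{ave}e^{\lambda z}$. The third list takes the $\lceil1/v\rceil$ zeros of smallest modulus of this function, or all zeros if there are fewer. For each of them it contains

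$$
S_\lambda(x)=\operatorname{Re}\left\{\frac{t_0}{\sqrt v\,\lambda}\,
\frac{\operatorname{ave}(x\,z^{d-1}e^{\lambda z})}{\operatorname{ave}(z^de^{\lambda z})}\right\}.
$$

**Theorem 4** *Suppose that $e^{-n/\log n}\le v\le1/n$ and $\log p\ge(\log n)^2/(nv)$. The risk of selection from the third list tends to zero, uniformly in $\Psi$.*

With enough predictors, the oracle property thus survives for any number of latent variables. It even holds for a relevant latent variable that is almost exponentially weak.

## 7 The limit of prediction

The next theorem shows that both levels found above are forced by the model.

**Theorem 5** *If $v\,n(n+\log p)\to0$, then $R^*\to|\beta|^2$. For any fixed $\delta>0$, this remains true when $\Psi$ is restricted to rank at most $\lceil(1+\delta)n\rceil$. If $\log p\le n$, its diagonal entries may also be restricted to be at most one.*

The loadings of the interfering latent variables in the proof are almost normally distributed. Their cumulants of every order are slightly random. This randomness absorbs the change that the new subject's latent values cause in the cumulants of the data. Adding independent measurement error cannot make prediction easier.

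**Corollary** *Let $(\log n)^3\le\log p\le e^{\sqrt n}$. There is a constant $C$ such that*

$$
R^*\to\begin{cases}0&\text{if } v\,n(n+\log p)\ge(\log n)^C,\\ |\beta|^2&\text{if } v\,n(n+\log p)\to0.\end{cases}
$$

The second case is Theorem 5. In the first case, if $v\ge(\log n)^{C-1}n^{-2}$, apply Theorem 2 with the largest usable $r\le\log n$, for which $n^{2/(r+1)}$ is bounded. Otherwise $\log p\ge n$, and Theorem 4 applies.

## 8 Discussion

We have determined, up to logarithmic factors, how weak a latent variable can be and still be used for prediction when the number of other latent variables is unrestricted. Between quasi-polynomial and exponential numbers of predictors, the necessary sample size is about $v^{-1/2}$. This is the square root of what principal components regression requires.

The essential assumption is that the relevant loadings are non-normal and unrelated to the others. If about $1/v$ latent variables all had independent normal loadings, a rotation of $\beta$ among them would not change the distribution of the data. Prediction would then be at least as hard as unstructured regression on $1/v$ variables.

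The results are asymptotic, and we make no claim that the rules are competitive at current values of $p$. We have not determined the best exponent of $v$ for a given polynomial $p$, nor extended Theorem 3 to $s>1$. The effect of weak dependence between relevant and other loadings is also open.

## 9 Proofs of the theorems

For Theorems 1 to 4 we consider one relevant latent variable at a time and move the other $s-1$ into the error. Thus

$$
x_i=\sqrt v\,\phi_i\alpha+e_i,
$$

where the three families $(\phi_i)$, $\alpha$ and $(e_i)$ are independent. We have $\operatorname{ave}|e|^q\le(C\sqrt q\,\|e\|_\psi)^q$, and Gaussian concentration gives $E\|e\|_\psi^q\le(C\sqrt q)^q$. Hence

$$
E\operatorname{ave}|e_i|^q\le(Cq)^q\qquad(q\ge1). \tag{6}
$$

### Theorem 1

**Lemma 1** *The function $M$ has a complex zero, and usable orders occur with bounded gaps.*

**Proof:** The function $M$ is entire of exponential type and is not of the form $e^{ct}$. By Hadamard's factorization theorem it has zeros. Let $t_1,\dots,t_L$ be the distinct zeros of smallest modulus $\rho$, with multiplicities $d_i$. Subtracting the corresponding poles of $M'/M$ gives

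$$
\kappa_{r+1}/r!=-\sum_i d_it_i^{-r-1}+o(\rho^{-r}).
$$

The Vandermonde matrix of the $t_i^{-1}$ is invertible. So, among any $L$ consecutive values of $r$, the sum has modulus at least $c\rho^{-r}$ for at least one. Finally, $r!\rho^{-r}\to\infty$. □

**Lemma 2** *Let $r\le\log n$. With probability $1-O(1/n)$, every list $B$ of at most $2r$ indices from $\{0,\dots,k\}$ satisfies*

$$
\operatorname{cum}(x_B)=\operatorname{cum}(e_B)+\kappa_{|B|}v^{|B|/2}\prod_{i\in B}\phi_i+O(n^{Cr}p^{-1/2}),
$$

*and both main terms are at most $n^{Cr}$ in modulus.*

**Proof:** By (6), with probability $1-O(1/n)$ we have $|\phi_i|\le n$ and $\operatorname{ave}|e_i|^{4r}\le n^{4r}$ for all $i$. Condition on such values.

The moment $\operatorname{ave}\prod_{i\in B}x_i$ is an average of independent terms and has variance at most $(2n)^{4r}/p$. Its mean is the corresponding moment of a convolution: the empirical distribution of the errors, convolved with the distribution of $(\sqrt v\,\phi_i\alpha_1)_i$. Chebyshev's inequality and a union bound show that all these moments are within $n^{Cr}p^{-1/2}$ of their means, with probability $1-O(1/n)$.

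A cumulant of order $q$ is a combination of products of moments of total order $q$, with absolute coefficients summing to at most $q^q$. The same bound therefore holds for cumulants. These add under convolution. □

Define $\Gamma$ and $Q$ by (3) and (4), with $\operatorname{cum}(e_B)$ in place of the term in braces. Put $c^0_I=\operatorname{cum}(e_I,e_0)$.

**Lemma 3** *The matrix $\Gamma$ is positive semidefinite, and all eigenvalues of $Q$ are at least one. The vector $P=Q^{-1}c^0$ satisfies*

$$
|P|^2\le P'QP\le\operatorname{ave}e_0^2.
$$

*Moreover, $E(\operatorname{trace}Q/N)^4\le(Cr)^{Cr}$.*

**Proof:** Let $K(t)=\log\operatorname{ave}\exp(\sum_{i=1}^kt_ie_i)$. Let $Z_I\in\mathbb R^p$ be the coefficient of $t^I=\prod_{i\in I}t_i$ in $\exp\{\sum t_ie_i-K(t)\}$. These are the classical Wick, or Appell, products. Then $\operatorname{ave}(Z_IZ_{I'})$ is the coefficient of $t^Iu^{I'}$ in

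$$
\exp\{K(t+u)-K(t)-K(u)\}. \tag{7}
$$

Expanding the exponential shows that this coefficient is $\Gamma(I,I')$. Hence $\Gamma$ is positive semidefinite. Differentiating the joint cumulant generating function once in the direction of $e_0$ gives $c^0_I=\operatorname{ave}(Z_Ie_0)$.

Let $Z$ have rows $Z_I$, $|I|=r$. Each $J$ in (4) contributes a positive semidefinite matrix. The empty set contributes $ZZ'/p$, and the sets of size $r$ together contribute the identity $I_N$. Thus $Q\succeq I_N+ZZ'/p$. Since $c^0=Ze_0/p$, the bounds on $P$ follow. The last statement follows from (6) and Hölder's inequality, applied to the diagonal entries of $\Gamma$. □

**Proof of Theorem 1:** First replace $g$, $Q_g$ and $c(x_0)$ by $\phi$, $Q$ and $c^0+\mu\phi_0\phi^{[r]}$. The score becomes

$$
\phi_0+\frac{\phi^{[r]\prime}P}{\mu\,\phi^{[r]\prime}Q^{-1}\phi^{[r]}}. \tag{8}
$$

The entries of $\phi^{[r]}$ are orthonormal and independent of the errors. By Lemma 3, the numerator has second moment at most $C$, and $E\,\phi^{[r]\prime}Q\phi^{[r]}\le(Cr)^{Cr}N$.

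With probability $1-O(1/n)$, at least a quarter of the $|\phi_i|$ exceed one, and then $|\phi^{[r]}|^2\ge5^{-r}N$. By the Cauchy–Schwarz and Markov inequalities, with probability $1-O(1/\log n)$,

$$
\phi^{[r]\prime}Q^{-1}\phi^{[r]}\ge\frac{|\phi^{[r]}|^4}{\phi^{[r]\prime}Q\phi^{[r]}}\ge n^r(\log n)^{-Cr}.
$$

For $C_1$ large, (5) makes the denominator of (8) at least $\log n$ in modulus. So (8) has the required accuracy.

It remains to undo the replacement. On the event of Lemma 2, the three replaced quantities have norm at most $n^{Cr}$. They change by at most $n^{Cr}(p^{-1/2}+\max_i|g_i-\phi_i|)$. Since $Q\succeq I_N$ and the denominator is at least one in modulus, the score changes by at most a quantity of the same form. This is $O(1/n)$ for $C_1$ large. □

### Theorem 2

**Lemma 4** *Suppose that a list has at most $\exp(Cn/\log n)$ members. Suppose that each relevant latent variable is recovered by a member, which may depend on $A$ and on unobserved variables in the first half. Then the risk of selection tends to zero, uniformly in $\Psi$.*

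**Proof:** Put $b=(\log n)^{1/8}$. Combine the $s$ good members, with $\theta$ a grid point nearest to $\beta$. After truncation, this combination has risk at most $Cb^2(\log n)^{-1/2}+o(1)=o(1)$.

Condition on $A$ and the first half. For each truncated combination $h$, the variable $h(x)^2-2h(x)y$ is sub-Gaussian with parameter $Cb^2$. Its mean is the conditional risk of $h$ minus $|\beta|^2$. There are at most $\exp(Cn/\log n)$ combinations. The expected maximal deviation of the averages over the second half from their means is therefore at most $Cb^2(\log n)^{-1/2}$. Minimizing these averages adds at most twice this amount to the risk. □

**Proof of Theorem 2:** The logarithm of the length of the list is at most $Ckr\log n\le Cn/\log n$. With probability $1-O(1/n)$, the list contains a guess within $n^{-C_1r}$ of $\phi$ in every entry. Apply Theorem 1 and Lemma 4. □

### Theorem 3

**Lemma 5** *Let $\eta\sim N(0,I_k)$, and let $t$ be an $N$-vector of polynomials in $\eta$ of degree at most $j$. Then*

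$$
E(\eta^{[r]\prime}t)^2\le C_{j,r}\,k^{\min(j,r)}E|t|^2.
$$

**Proof:** Multiplication by $\eta_i$ equals $\partial_i+\partial_i^*$, where the adjoint is taken in Gaussian $L^2$. Operators with different indices commute. Thus

$$
\eta^{[r]\prime}t=\sum_{i=0}^{\min(j,r)}\ \sum_{|I|=r-i}\partial_I^*u_I,\qquad
u_I=\sum_{|J|=i,\ J\cap I=\emptyset}\partial_Jt_{I\cup J}.
$$

For a polynomial $F$ of bounded degree, the Hermite expansion gives $\sum_JE(\partial_JF)^2\le CEF^2$. By duality, the second moment of the $i$-th term is at most $C\sum_IEu_I^2$. By the Cauchy–Schwarz inequality and the same derivative bound, this is at most $Ck^iE|t|^2$. □

**Proof of Theorem 3:** Constants may now depend on $r$ and $\varepsilon$. Consider one group, of size $k\asymp n/\log n$. The numbers $kv$, $(k^2v)^{-1}$ and $|\mu N|^{-1}$ are all $O(n^{-c})$. Call a variable *negligible* if it is $O(n^{-c})$ with probability $1-O(n^{-c})$, for some $c>0$.

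Take $g=a_0y$ with $a_0=\beta/(\beta^2+\sigma^2)$, and put $w=\phi-g$. The vectors $g$ and $w$ are normal, and are independent of each other and of the errors. For the moment omit the remainder in Lemma 2, and call the resulting weight matrix $\tilde Q$.

*The weight matrix.* Let $\mathcal V$ be the space of arrays indexed by subsets of size at most $r$. Define $(D_iV)_I=V_{I\cup\{i\}}$ if $i\notin I$ and $|I|<r$, and zero otherwise. The $D_i$ commute, and $D_i^2=0$. With $D_J=\prod_{i\in J}D_i$, give $\mathcal V$ the inner product

$$
\langle V,W\rangle=\sum_J(D_JV)'\,\Gamma\,D_JW,
$$

and write $\|\cdot\|$ for its norm. It is definite, as is seen by taking $J$ maximal in the support of $V$. On arrays supported on $r$-subsets its matrix is $Q$. Let $\Pi$ be the orthogonal projection on these arrays.

Counting the occurrences of each $J$ gives

$$
\sum_i\|D_iV\|^2\le r\|V\|^2. \tag{9}
$$

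Hence $D(u)=\sqrt v\sum_iu_iD_i$ and its adjoint have norm at most $\sqrt{rv}\,|u|$.

Put $\Xi(a,b)=M(\sqrt v(a+b))/\{M(\sqrt v\,a)M(\sqrt v\,b)\}$. Passing from $Q$ to $\tilde Q$ multiplies (7) by

$$
\frac{\Xi(g't+w't,\;g'u+w'u)}{\Xi(g't,\;g'u)} .
$$

As a power series in the four linear forms, this equals one if both forms in $t$ vanish, if both forms in $u$ vanish, or if both forms containing $w$ vanish. Multiplication by $t_i$ or $u_i$ amounts to applying $D_i$ to the first or second argument of the inner product.

It follows that $\tilde Q=Q(I_N+\mathcal E)$, where $\mathcal E$ is a fixed finite linear combination of operators $\Pi U^*U'$. Here $U$ and $U'$ are **nonempty** products of $D(g)$ and $D(w)$, and **at least one of them contains $D(w)$**. In particular, $\|\mathcal E\|\le Ckv$ when $|g|+|w|\le C\sqrt k$, which fails with probability at most $e^{-ck}$.

*The signal.* Given the errors, $g^{[r]\prime}Q^{-1}\phi^{[r]}$ and $g^{[r]\prime}Q^{-1}g^{[r]}$ both have mean

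$$
\tau=(Eg_1^2)^r\operatorname{trace}Q^{-1}\ge cN^2/\operatorname{trace}Q .
$$

The derivative of $u\mapsto u^{[r]}$ has operator norm at most $r|u|^{r-1}$. The Gaussian Poincaré inequality therefore bounds both conditional variances by $Ck^{2r-1}$. Replacing $Q$ by $\tilde Q$ changes them by $O(kv\,k^r)$ on the event above. Lemma 3 gives $E(N/\tau)^4\le C$. So, with $\tilde Q$ in place of $Q$, both equal $\tau$ up to a negligible relative error.

*The interference.* The remaining part of the numerator of the score is $g^{[r]\prime}(I_N+\mathcal E)^{-1}P$. Expand the inverse to a fixed order, high enough to make the remainder negligible. The leading term $g^{[r]\prime}P$ has bounded second moment.

Every other term is a constant times $g^{[r]\prime}t$, where $t$ is obtained from $P$ by projections and by $L$ factors $D(g)$, $D(w)$ or their adjoints. If $j$ of the factors involve $g$, then $j\le L-1$.

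The first factor applied to $P$ is not an adjoint. By (9), its result has conditional mean square at most $Cv\|P\|^2$. Bound the other factors by their norms and use the equivalence of Gaussian moments. Given the errors, this yields

$$
E|t|^2\le E\|t\|^2\le Cv(kv)^{L-1}\operatorname{ave}e_0^2 .
$$

Apply Lemma 5 conditionally on $w$, with $i=\min(j,r)$. Given the errors,

$$
\frac{E(g^{[r]\prime}t)^2}{(\mu N)^2}\le C\,(kv)^{L-1-i}(k^2v)^{i-r}\operatorname{ave}e_0^2 .
$$

The factor in front of $\operatorname{ave}e_0^2$ is $O(n^{-c})$ unless $j=L-1=r$. In that case it is bounded, and $t$ is linear in $w$.

*Averaging.* Let $\chi$ be the sum of these exceptional terms, divided by $\mu\tau$. We have shown that $S_g(x_0)-\phi_0-\chi$ is negligible, and that

$$
E\chi^2\le CE\{(N/\tau)^2\operatorname{ave}e_0^2\}\le C.
$$

Given all errors, the variables $\chi$ of different groups are independent with mean zero. Their average has second moment $O(1/\log n)$. By a union bound over the groups, the averaged score recovers the latent variable.

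As in Theorem 1, restoring the remainders of Lemma 2 and rounding $a_0$ to the grid have negligible effect when $C_2$ is large. Lemma 4 now applies. The list, and the number of cumulants that it needs, are polynomial in $n$. □

### Theorem 4

We use the following minimum modulus theorem (Levin, 1964, Chapter I, Theorem 11). Let $F$ be entire with $F(0)=1$, and let $0<\eta<1$. In the disc $|\lambda|\le\rho$, outside discs whose radii sum to at most $4\eta\rho$,

$$
\log|F(\lambda)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|\zeta|=2e\rho}|F(\zeta)|. \tag{10}
$$

**Proof:** Put $L=(nv)^{-1/2}\ge1$ and $u=y/|y|$. Then $z=\xi+T\alpha$, with $T=\sqrt v\,u'\phi$ and $\xi=\sum_iu_ie_i$.

The vector $u$ is independent of the original normal errors. Each other relevant latent variable adds to $\xi$ a term with entries bounded by $\sqrt v$ times the norm of its training values. Hence $E\|\xi\|_\psi^2\le C$. Since the entries of $\beta$ are nonzero, with probability $1-O((\log n)^{-1/2})$ we have

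$$
c\le|T|L\le C,\qquad \|\xi\|_\psi^2+\|e_0\|_\psi^2+\phi_0^2\le\sqrt{\log n}.
$$

Work on this event. Put $\lambda_0=t_0/T$, and take $\rho=CL\ge|\lambda_0|+1$. For any constant $C'$,

$$
\operatorname{ave}e^{C'\rho|\xi|}\le\exp(CL^2\sqrt{\log n}). \tag{11}
$$

Let $F(\lambda)=\operatorname{ave}e^{\lambda\xi}$. Given $y$, the other latent variables and the errors, $u'\phi$ is normal with a fixed positive variance. The point $\lambda_0$ lies on a fixed line. On the part of that line allowed by our event, its conditional density is at most $C\sqrt n/L$.

Apply (10) with $\eta=1/n$. Except with probability $O(n^{-1/2})$,

$$
|F(\lambda_0)|\ge\exp\{-CL^2(\log n)^{3/2}\}=p^{-o(1)}.
$$

The quantities $n$, $1/v$ and the right side of (11) are also $p^{o(1)}$.

Now average over $\alpha$ only. The functions $\operatorname{ave}e^{\lambda z}$ and $\operatorname{ave}(x_0e^{\lambda z})$ have means

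$$
F(\lambda)M(T\lambda),\qquad
\operatorname{ave}(e_0e^{\lambda\xi})M(T\lambda)+\sqrt v\,\phi_0F(\lambda)M'(T\lambda). \tag{12}
$$

By (11), their variances on $|\lambda|=2\rho$ are at most $p^{-1+o(1)}$. Integrate over this circle and use Markov's inequality and Cauchy's formula. With probability $1-O(1/n)$, both functions and their first $d$ derivatives are within $p^{-1/2+o(1)}$ of their means throughout $|\lambda|\le\rho$. The first $d+1$ derivatives of the means are at most $p^{o(1)}$ there.

The first function in (12) has a zero of order $d$ at $\lambda_0$. Its $d$-th derivative at that point is

$$
\Lambda=T^dM^{(d)}(t_0)F(\lambda_0),\qquad |\Lambda|\ge p^{-o(1)}.
$$

On the circle of radius $p^{-1/(4d)}$ about $\lambda_0$, its modulus is therefore at least $p^{-1/4-o(1)}$. By Rouché's theorem, $\operatorname{ave}e^{\lambda z}$ has a zero inside this circle. Let $\hat\lambda$ be the zero nearest to $\lambda_0$. By Jensen's formula and (11), there are at most $CL^2\sqrt{\log n}\le1/v$ zeros in $|\lambda|\le\rho$. So $\hat\lambda$ is on the list.

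The $(d-1)$-th derivative of the second function in (12) at $\lambda_0$ is $\sqrt v\,\phi_0\Lambda/T$. Consequently,

$$
S_{\hat\lambda}(x_0)=\phi_0+O\big(p^{-1/(4d)+o(1)}\big).
$$

Since $\log(1/v)\le n/\log n$, Lemma 4 completes the proof. □

### Theorem 5

Put $m=\lceil(1+\delta)n\rceil$ and $\rho^2=300(m+\log p)$. Let $\omega$ be the standard normal density on $\mathbb R^m$.

Call $H$ *admissible* if it is holomorphic on the ball $|t|<2\rho$ in $\mathbb C^m$, has real Taylor coefficients, and satisfies $H(0)=0$ and $|H|\le1/4$. For a real matrix $B$ with columns $b_1,\dots,b_s$, let $G_B$ be the distribution of $\sum_l\alpha_lb_l$, with the $\alpha_l$ drawn independently from $G$. Put $M_B(t)=\prod_lM(b_l't)$.

The next lemma says that $H$ can be treated as a perturbation of the normal cumulant generating function.

**Lemma 6** *For large $n$, to each admissible $H$ one can assign a probability distribution $\nu_H$ on $|w|\le\rho/2$, with density at most $2\omega$, such that the following holds. Suppose that $H$ and $\tilde H$ are admissible, that $\sum_l|b_l|$ and $\sum_l|\tilde b_l|$ are at most $1/\rho$, and that $e^HM_B=e^{\tilde H}M_{\tilde B}$. Then*

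$$
\operatorname{TV}(\nu_H*G_B,\ \nu_{\tilde H}*G_{\tilde B})\le Ce^{-\rho^2/150}.
$$

**Proof:** Let $P_H$ be the Taylor polynomial of $e^H$ of degree $\ell=\lfloor\rho^2/100\rfloor$. By Cauchy's estimate on complex lines, the homogeneous term of degree $r$ is at most $e^{1/4}(|t|/2\rho)^r$. Thus

$$
|P_H(t)-e^{H(t)}|\le2^{1-\ell}\quad(|t|\le\rho),\qquad
|P_H(t)|\le3e^{|t|^2/100}\quad(t\in\mathbb C^m). \tag{13}
$$

A chi-squared variable $Y$ with at most $2m$ degrees of freedom satisfies

$$
E[e^{Y/50};\,Y>\rho^2/4]\le e^{-\rho^2/40}(0.76)^{-m}\le e^{-\rho^2/50}. \tag{14}
$$

With $\zeta\sim N(0,I_m)$, define the signed density

$$
q_H(w)=P_H(-\nabla)\omega(w)=\omega(w)\,EP_H(w+i\zeta).
$$

It is real and has integral one. By (13) and (14), $\omega/2\le q_H\le3\omega/2$ on $|w|\le\rho/2$. The integral of $|q_H|$ outside this ball is at most $3e^{-\rho^2/50}$. Let $\nu_H$ be the normalized restriction of $q_H$ to the ball.

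Completing the square gives

$$
q_H(w-b)=\omega(w)\,E\big[P_H(w+i\zeta)e^{b'(w+i\zeta)}\big].
$$

Therefore $q_H*G_B$ has density $\omega(w)E[(P_HM_B)(w+i\zeta)]$. Its $L^1$ distance from $q_{\tilde H}*G_{\tilde B}$ is at most

$$
E\big|(P_HM_B-P_{\tilde H}M_{\tilde B})(t)\big|,
$$

where $t$ has independent standard normal real and imaginary parts. Both $M_B(t)$ and $M_{\tilde B}(t)$ are at most $e^{|t|/\rho}$ in modulus. By (13), the region $|t|\le\rho$ contributes at most $C2^{-\ell}$. By (14), the rest contributes at most $Ce^{-\rho^2/50}$. Replacing the signed densities by $\nu_H$ and $\nu_{\tilde H}$ costs at most $Ce^{-\rho^2/50}$. □

**Proof of Theorem 5:** Put $\eta=\rho\sqrt{nv}$, so that $\eta\to0$.

*A prior for $\Psi$.* Let $J_1,J_2,\dots$ be tensors on $\mathbb R^m$ of orders $1,2,\dots$, with independent standard normal entries. Define

$$
H(t)=\sqrt{\eta/m}\ \sum_{r\ge1}(4\rho)^{-r}\langle J_r,t^{\otimes r}\rangle .
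$$

On the complex unit ball, $|t^{\otimes r}-u^{\otimes r}|\le r|t-u|$. The Sudakov–Fernique inequality, applied to the real and imaginary parts, gives

$$
E\sup_{|t|\le1}|\langle J_r,t^{\otimes r}\rangle|\le Cr\sqrt m.
$$

Hence $E\sup_{|t|\le2\rho}|H|\le C\sqrt\eta$, and $H$ is admissible with probability tending to one. For any other function, set $\nu_H=\nu_0$.

Given $H$, draw the columns $w_j$ of an $m\times p$ matrix $W$ independently from $\nu_H$. Put

$$
\Psi=W'W/(400m).
$$

Its rank is at most $m$. Its diagonal entries are at most $\rho^2/(1600m)$, which is below one if $\log p\le n$.

To check Assumption 2, let $u$ be uniform on the unit sphere. By (2) with $\tau=8$,

$$
E(\|e\|_\psi^2\mid W)\le\frac1{50}\Big\{1+\log_2\frac1p\sum_jE_u\exp\big((u'w_j)^2/8\big)\Big\}.
$$

Given $H$, the summands are independent, with mean below $3$ and bounded variance. Assumption 2 therefore holds with probability tending to one.

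*Removing the new latent values.* Stack the $n$ training subjects and the new subject. Let $F$ contain their relevant latent values. Their errors can be written as $UW/(20\sqrt m)$, where $U$ is an $(n+1)\times m$ standard normal matrix. With $U^+$ its pseudoinverse, the predictor matrix is

$$
X=\frac{U}{20\sqrt m}\,\big(W+B(\alpha_{lj})\big),\qquad B=20\sqrt{mv}\;U^+F .
$$

Let $\tilde B$ be obtained by replacing $f_{\rm new}$ with zero in $F$. With probability tending to one, the smallest singular value of $U$ is at least $c\sqrt m$, the columns of $F$ have norm at most $2\sqrt n$, and $|f_{\rm new}|\le\eta^{-1/4}$. Condition on such $U$ and $F$, and on the training outcomes. Then

$$
|b_l|+|\tilde b_l|\le C\sqrt{nv},\qquad |b_l-\tilde b_l|\le C\sqrt v\,\eta^{-1/4}.
$$

The function

$$
\Delta(t)=\sum_l\{\log M(b_l't)-\log M(\tilde b_l't)\}
$$

is holomorphic on $|t|<2\rho$, because the arguments of $M$ are $O(\eta)$. The $r$-th Taylor coefficient of $\log M$ is at most $C^r$ in modulus. Adding $\Delta$ to $H$ therefore amounts to shifting $J_r$ by a fixed tensor of norm at most

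$$
\sqrt{m/\eta}\,(4\rho)^r\,C^r\,r\,(C\sqrt{nv})^{r-1}\sqrt v\,\eta^{-1/4}\le\eta^{-3/4}(C\eta)^r .
$$

The entire sequence of standard normal coefficients is shifted by a vector of norm $O(\eta^{1/4})$. By the Cameron–Martin formula, the distributions of $H+\Delta$ and $H$ are at total variation distance $o(1)$. In particular, both functions are admissible with probability tending to one.

We have $e^HM_B=e^{H+\Delta}M_{\tilde B}$ and $pe^{-\rho^2/150}\le1/p$. By Lemma 6 and the preceding comparison, the mixtures

$$
E(\nu_H*G_B)^{\otimes p},\qquad E(\nu_{H+\Delta}*G_{\tilde B})^{\otimes p},\qquad E(\nu_H*G_{\tilde B})^{\otimes p}
$$

are within $o(1)$ of each other in total variation. The first is the conditional distribution of $W+B(\alpha_{lj})$. The last does not depend on $f_{\rm new}$.

*Conclusion.* The joint distribution of the data and $f_{\rm new}$ is thus within $o(1)$ of one in which they are independent. This remains true after conditioning the prior on Assumption 2, which leaves $\Psi$ independent of $A$.

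It follows that $E\{h(f_{\rm new})\mid\text{data}\}\to Eh(f_{\rm new})$ in $L^2$ for every bounded $h$. Approximating $\beta'f$ in $L^2$ by bounded functions gives $E(\beta'f_{\rm new}\mid\text{data})\to0$ in $L^2$. The Bayes risk therefore tends to $|\beta|^2$. It is a lower bound for $R^*$, and predicting zero gives $R^*\le|\beta|^2$. □
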